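# Two Rounds of Feedback Separate Computational from Statistical Efficiency in Distribution-Free Predictive Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

After one round of feedback covariate shift (FCS), exact conformal weights cost one refit per data point and candidate label. After several rounds, the known formula sums over orderings of the data. We show that in general no cheap method keeps both its coverage and its precision, already at two rounds.

Consider agents that collect $n$ i.i.d. points, then an adaptive batch of $m\le n/8$ points, then a test input. All their densities lie within a factor $1\pm\kappa$ of uniform, and they read labels through four bins. We construct instances on which exact conformal prediction calibrates its threshold with error $O(n^{-1/2})$, while every valid black-box method with at most $e^{\kappa^2m/128}$ fits has error $\Omega(m^{-1/2})$ for large $m$. Calibrating on the last batch alone attains that error, and $ne^{O(m)}$ fits recover the exact rate. These agents distinguish between the two batches. For agents symmetric in all their data, we prove a gap of $n^{-1/3}$ against $n^{-1/2}$.

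If the second round may be deterministic, even the agent's source code does not help. Unless statistical zero knowledge is tractable, every valid polynomial-time method returns, on average, almost a $1-\alpha$ fraction of the nonzero labels on instances where the exact method returns $\{0\}$ with probability tending to one.

## 1. Introduction

**Reusing data in a design loop** A protein engineer who has run several rounds of assays would like all of them to inform the error bars on the next design. This is delicate, because the same measurements chose that design. Fannjiang et al. (2022) solved the problem for one round of feedback. The JAW-FCS paper (Anonymous) asked whether a method can be both *statistically efficient*, reusing all the data, and *computationally efficient*, needing few refits. It left sequential decision-making as a direction for future work.

**Exact inference and its relaxations** Prinster et al. (2024) extended exact conformal prediction to any number of rounds, using weights that sum over orderings of the data. Several approximations to these weights are in use (Section 2.3). Hardness of computing the weights would not settle whether such efforts can succeed, since a method might produce equally good intervals by other means. We therefore prove lower bounds for *all* valid methods.

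*Table 1. Tradeoffs on the instances of Theorem 3.1, for fixed $\alpha,\kappa$ and large $m$.*

| Method | Finite-sample coverage | Number of fits | Threshold error |
|---|---|---|---|
| Last-batch conformal | ✓ | $O(m)$ | $O(m^{-1/2})$ |
| **Any valid method** | ✓ | $\le e^{\kappa^2m/128}$ | $\Omega(m^{-1/2})$ |
| Monte Carlo conformal | ✓ | $O(n9^m)$ | $O(n^{-1/2})$ |
| Exact conformal | ✓ | $O\big(n\binom{n+m}{m}\big)$ | $O(n^{-1/2})$ |

We make three contributions.

- **A barrier at the last batch.** For some two-round agents with nearly uniform densities, improving on the last-batch rate takes exponentially many black-box fits. A polynomial budget can leave error of order $(\log n)^{-1/2}$ where $n^{-1/2}$ is attainable (Theorem 3.1).
- **A gap for symmetric agents.** A polynomial gap remains when the final design is symmetric in all the data and, with high probability, unchanged by deleting any one point (Theorem 3.3).
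- **Hardness with source code.** When deterministic queries are allowed, valid prediction sets nearly as small as the exact ones would yield efficient algorithms for graph isomorphism and quadratic residuosity (Theorem 4.1).

To our knowledge, these are the first superpolynomial lower bounds for predictive inference under feedback. They are worst-case statements about constructed agents.

## 2. Background and Related Work

### 2.1. Multistep Feedback Covariate Shift

Write $Z_t=(X_t,Y_t)$, with inputs in a finite set. An *agent* is a list of policies $\pi_t$, and a *label law* is a kernel $P_{Y\mid X}$. They generate

$$X_t\sim\pi_t(\cdot\mid Z_{1:t-1}),\qquad Y_t\sim P_{Y\mid X}(\cdot\mid X_t),\qquad t=1,\dots,M. \tag{1}$$

A method sees $Z_{1:M-1}$ and $X_M$ and returns a set $\widehat C$. It is *valid* for a class of agents if $\mathbb P\{Y_M\in\widehat C\}\ge1-\alpha$ for every agent in the class and every label law.

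### 2.2. Exact Conformal Prediction

We use the label itself as the nonconformity score, so no difficulty comes from fitting a predictor. For a candidate label $y$, let $z$ be the data completed by $Y_M=y$. Put $L(z)=\prod_t\pi_t(x_t\mid z_{1:t-1})$ and

$$p_i(y)=\frac{\sum_{\sigma:\sigma(M)=i}L(z_\sigma)}{\sum_\sigma L(z_\sigma)},\qquad \mathsf p(y)=p_M(y)+\sum_{i<M}p_i(y)\mathbf 1\{Y_i\ge y\}, \tag{2}$$

where $\sigma$ ranges over permutations. The *exact conformal set* is $\widehat C^{\rm ex}=\{y:\mathsf p(y)>\alpha\}$. It is valid for all agents (Prinster et al., 2024, building on Tibshirani et al., 2019; see also Barber & Tibshirani, 2025).

### 2.3. Computational Relaxations

*Monte Carlo conformal* restricts both sums in (2) to the identity and $K$ independent uniform permutations. It is valid for every $K$ (Harrison, 2012; Nair & Janson, 2023).

Prinster et al. (2024) truncate $L$ to its last few factors, and Prinster et al. (2026) use mixture weights. Their finite-sample guarantees concern the exact weights. Guo et al. (2026) use a Sinkhorn approximation and obtain asymptotic guarantees under structural conditions on the policies.

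### 2.4. Earlier Hardness Results

Our black-box model follows Kim & Barber (2023) and Luo & Barber (2024), who study tests of stability and risk. Hiding an alternative in the labels of unobserved inputs is standard in distribution-free lower bounds, such as those of Barber et al. (2021).

The closest computational results concern adaptive data analysis (Hardt & Ullman, 2014; Steinke & Ullman, 2015), where an analyst poses many successive statistical queries. Section 4 uses instance-dependent commitments, due to Itoh et al. (1997); see also Micciancio & Vadhan (2003).

## 3. Lower Bounds for Black-Box Methods

### 3.1. Two-Round Agents

Fix $\alpha,\kappa\in(0,1/2]$. Let $\mathcal X=[N]\times\{\pm1\}$ and $\mathcal Y=[0,1)$. Densities on $\mathcal X$ are relative to the uniform law. The *bin* of a label is $b(y)=\lfloor8y\rfloor\bmod4$.

An agent $(\pi,g)$ draws a batch $D_1$ with $n$ i.i.d. uniform inputs, then a batch $D_2$ with $m$ i.i.d. inputs from $\pi(\cdot\mid D_1)$. The test input is drawn from $g(\cdot\mid D_1,D_2)$, so $M=n+m+1$.

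The agent is *regular* if $\pi$ and $g$ take values in $[1-\kappa,1+\kappa]$ and depend on each batch only through its multiset of pairs $(x,b(y))$. It is *symmetric* if, in addition, $g$ depends only on $D_1\cup D_2$. Binning removes the cost of a label grid: with $m=0$, exact conformal prediction needs at most $4(n+1)$ fits.

A *fit* evaluates $\pi$ or $g$ on any datasets, real or invented, and returns the entire density. A *$Q$-fit method* makes at most $Q$ adaptive fits, may use unlimited other computation and randomness, and returns $[0,\widehat q\,]$ with $\widehat q\in[0,1]$. For a set-valued method we take $\widehat q=\sup\widehat C$, which preserves validity.

An *ensemble* is a random choice of agent and label law. In our ensembles the test label is uniform, so its $(1-\alpha)$-quantile is $1-\alpha$. We measure

$$\operatorname{err}=\big(\mathbb E[(\widehat q-(1-\alpha))^2]\big)^{1/2},$$

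averaging over the ensemble as well as the data and the method.

*Last-batch conformal* conditions on $D_1$ and applies (2) to the last $m+1$ points. This is the one-round method of Fannjiang et al. (2022). It is valid and uses at most $4m+5$ fits.

### 3.2. The Barrier at the Last Batch

**Theorem 3.1.** *Let $1\le m\le n/8$. There are an $N$ and an ensemble of regular agents and label laws on which the following hold, with a universal constant $C$.*

*(i) Exact conformal prediction has $\operatorname{err}\le C/\sqrt n$.*

*(ii) Every $Q$-fit method that is valid for regular agents has*

$$\operatorname{err}\ \ge\ \frac{\alpha\kappa}{7\sqrt m}-2\sqrt{2Q+1}\,e^{-\kappa^2m/128}. \tag{3}$$

*(iii) Last-batch conformal has $\operatorname{err}\le C/\sqrt m$. Monte Carlo conformal with $K=n9^{m+1}$, which uses at most $8(K+1)$ fits, has $\operatorname{err}\le C/\sqrt n$.*

The proof is in Appendix A.2. To learn how the design would weight a first-round point, a method must find another plausible history that omits this point. It cannot invent a second batch, because it lacks the labels. Rearranging the observed points gives many plausible histories, and the exact method sums over them. However, they form an exponentially small fraction of all rearrangements.

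**Remark 3.2.** For a budget $Q=n^r$ with $r>0$ fixed, take $m=\lceil128r\kappa^{-2}\log n\rceil$. Then (3) is $\Omega((\log n)^{-1/2})$. Hence no approximation to (2) that uses polynomially many fits is both valid for all regular agents and as precise as the exact method.

### 3.3. Symmetric Agents

The design in Theorem 3.1 knows which round each point came from, as a sequentially fine-tuned model does. Refitting on the pooled data does not remove the gap.

**Theorem 3.3.** *Let $m=\lceil n^{2/3}\rceil$. There is $c=c(\alpha,\kappa)>0$ such that, for all large $n$, there are an $N$ and an ensemble of symmetric agents and label laws with the following properties.*

*(i) Exact conformal prediction has $\operatorname{err}\le Cn^{-1/2}$, and last-batch conformal has $\operatorname{err}\le Cn^{-1/3}$.*

*(ii) Every method that is valid for symmetric agents and uses at most $\exp(cn^{1/3})$ fits has $\operatorname{err}\ge cn^{-1/3}$.*

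*(iii) With probability $1-o(1)$, no deletion of a single training point changes $g$.*

The proof is in Appendix A.3. Here the first round selects a design, and the second batch records that choice in the pooled data. An efficient method cannot check whether the selection overfitted the first batch. Leave-one-out refits of $g$ all agree, so they reveal nothing.

## 4. Hardness with Access to the Agent's Code

We now give the method Boolean circuits that compute every probability $\pi_t(x\mid z_{1:t-1})$ exactly. In this section, *two-round* means that first-round inputs use no data, second-round inputs depend only on the first round, and the test input depends on both. Densities need not be bounded.

SZK is the class of promise problems with statistical zero-knowledge proofs. It contains graph isomorphism and quadratic residuosity. BPP denotes randomized polynomial time.

**Theorem 4.1.** *Assume $\mathrm{SZK}\not\subseteq\mathrm{BPP}$. Fix $\alpha\in(0,1)$, $0<\varepsilon<\gamma<1$, and labels $\{0,\dots,\ell\}$ with $\ell$ a power of two. Suppose a randomized polynomial-time method covers with probability at least $\gamma$ for every label law and every two-round agent whose policies are symmetric in their histories. Then there is a sequence of such agents, with labels i.i.d. and independent of the inputs, along which*

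$$\mathbb P\{\widehat C^{\rm ex}=\{0\}\}\to1\qquad\text{and}\qquad\mathbb E\,|\widehat C\setminus\{0\}|\ \ge\ (\gamma-\varepsilon)\ell .$$

The proof is in Appendix A.4.

**Remark 4.2.** The coverage level $\gamma$ is arbitrary. Relaxing $1-\alpha$ to the $1-2\alpha$ of jackknife+ methods therefore does not avoid the hardness.

## 5. Conclusion

With finitely many label bins, one round of feedback permits exact conformal inference at linear cost in refits. With two rounds, the earlier data can be statistically useful and yet inaccessible to every efficient valid method. Efficient methods must therefore restrict the agent, either for their coverage or for their precision.

Our agents have unstable second-round policies, so the results do not exclude methods that are always valid and are precise when all policies are stable. Two questions remain open: the largest possible gap for symmetric agents with bounded densities, and whether hardness with source code holds under bounded densities.

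## References

Anonymous. Efficient distribution-free predictive inference for standard and feedback covariate shift. Manuscript.

Barber, R. F., Candès, E. J., Ramdas, A., and Tibshirani, R. J. The limits of distribution-free conditional predictive inference. *Information and Inference*, 2021.

Barber, R. F. and Tibshirani, R. J. Unifying different theories of conformal prediction. arXiv:2504.02292, 2025.

Fannjiang, C., Bates, S., Angelopoulos, A. N., Listgarten, J., and Jordan, M. I. Conformal prediction under feedback covariate shift for biomolecular design. *PNAS*, 2022.

Guo, Y., Prinster, D., Saria, S., and Liu, A. High probability risk control for online policy learning. arXiv:2611.13163, 2026.

Hardt, M. and Ullman, J. Preventing false discovery in interactive data analysis is hard. *FOCS*, 2014.

Harrison, M. T. Conservative hypothesis tests and confidence intervals using importance sampling. *Biometrika*, 2012.

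Itoh, T., Ohta, Y., and Shizuya, H. A language-dependent cryptographic primitive. *Journal of Cryptology*, 1997.

Kim, B. and Barber, R. F. Black-box tests for algorithmic stability. *Information and Inference*, 2023.

Luo, Y. and Barber, R. F. The limits of assumption-free tests for algorithm performance. arXiv:2402.07388, 2024.

Micciancio, D. and Vadhan, S. Statistical zero-knowledge proofs with efficient provers: Lattice problems and more. *CRYPTO*, 2003.

Nair, Y. and Janson, L. Randomization tests for adaptively collected data. arXiv:2301.05365, 2023.

Prinster, D., Stanton, S., Liu, A., and Saria, S. Conformal validity guarantees exist for any data distribution (and how to find them). *ICML*, 2024.

Prinster, D., Fannjiang, C., Park, J. W., Cho, K., Liu, A., Saria, S., and Stanton, S. Conformal policy control. arXiv:2603.02196, 2026.

Sahai, A. and Vadhan, S. A complete problem for statistical zero knowledge. *Journal of the ACM*, 2003.

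Steinke, T. and Ullman, J. Interactive fingerprinting codes and the hardness of preventing false discovery. *COLT*, 2015.

Tibshirani, R. J., Barber, R. F., Candès, E. J., and Ramdas, A. Conformal prediction under covariate shift. *NeurIPS*, 2019.

## A. Proofs

### A.1. Preliminaries

Write $x=(u,v)$ and call $u$ the *site*. For a table $z:[N]\to\{0,\pm1\}$, the *tilt by $z$* is the density $1+\kappa vz(u)$. Every policy in A.2 and A.3 is a tilt, so the $M$ sites are i.i.d. uniform and independent of the agent and label law.

Take $N\ge M^2ne^m$. The sites are then distinct except with probability at most $e^{-m}/n$. We condition on distinct sites throughout. This changes $\operatorname{err}^2$ and any probability by at most $e^{-m}/n$.

Labels are $Y=f(X)$ for a random table

$$f(x)=\tfrac18\big(2+2h(x)+\beta(x)+\omega(x)\big).$$

Here $\beta(x)$ is uniform on $\{0,1,2,3\}$ and $\omega(x)$ is uniform on $[0,1)$. These variables are mutually independent and independent of the signs $h(x)\in\{\pm1\}$. Thus $b(f(x))=\beta(x)$, and $h(x)=1$ exactly when $f(x)\ge1/2$.

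A *pair table* is $T(x)=\{\beta(x),\ \beta(x)+d(x)\bmod4\}$, with fresh independent $d(x)$ uniform on $\{1,2,3\}$. It *accepts* $(x,y)$ if $b(y)\in T(x)$. True labels are always accepted.

Call an input *new* if it is not a training input. Given one pair table and the training labels, the bins of new inputs are independent and uniform on their pairs. A guessed bin is therefore correct with probability at most $1/2$. A second pair table accepts it with probability at most

$$\tfrac12+\tfrac12\cdot\tfrac13=\tfrac23, \tag{4}$$

independently across new inputs.

**Lemma A.1.** *For independent pairs $(w_k,s_k)$,*

$$\mathbb E\sup_y\Big|\sum_k\big(w_k\mathbf 1\{s_k\ge y\}-\mathbb E[w_k\mathbf 1\{s_k\ge y\}]\big)\Big|^2\le16\sum_k\mathbb Ew_k^2. \tag{5}$$

*Suppose also that conformal weights depend on $y$ only through its bin, and that for each bin they are independent of the training labels, which are i.i.d. uniform. Then $\operatorname{err}^2\le128\max_{\rm bins}\mathbb E\sum_ip_i^2$.*

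*Proof.* Symmetrization costs a factor 4. After sorting the $s_k$, Doob's $L^2$ inequality costs another factor 4. This gives (5).

Let $\Delta=\sup_y|\mathsf p(y)-(1-y)|$. Then $|\widehat q-(1-\alpha)|\le\Delta$. Within one bin, the deviation is at most $p_M$ plus the supremum in (5) with $(w_i,s_i)=(p_i,Y_i)$. Condition on the weights, square, and sum over the four bins. ∎

**Lemma A.2.** *Let $m\le n/8$ and fix a candidate bin. Suppose a σ-field $\mathcal G$ determines the inputs and $\pi(\cdot\mid D_1)$. Suppose that, given $\mathcal G$, the densities $\pi(\cdot\mid D')$ for all other $n$-point subsets $D'$ of the $M$ points are i.i.d. Then the exact weights satisfy $\mathbb E\sum_ip_i^2\le801/n$.*

*Proof.* Let $a_i$ be the average of $\prod_{j\in I}\pi(X_j\mid D')$ over the $m$-subsets $I\subset[M]\setminus\{i\}$, where $D'$ consists of the points outside $I\cup\{i\}$. By (2), $p_i$ is proportional to $a_i$ times a number in $[1/2,3/2]$.

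Define $\bar a_i$ by replacing each product with its expectation under the common conditional law of the densities. Then $\bar a_i\ge2^{-m}$. Exchanging $i$ and $j$ changes at most one factor in each product, so $\bar a_i\le3\bar a_j$.

Each product lies in $[0,(3/2)^m]$. All but at most one of the terms of $a_i-\bar a_i$ are conditionally independent and centered. Since $\binom{n+m}{m}\ge(n+1)9^{m-1}$, the ratios $t_i=a_i/\bar a_i$ satisfy

$$\mathbb E(t_i-1)^2\le 2\cdot9^m\Big/\binom{n+m}{m}\le18/n .$$

By Markov's inequality, $M^{-1}\sum_i(t_i-1)^2\le1/4$ except with probability $72/n$. On this event, $\sum t_i\ge M/2$ and $\sum t_i^2\le9M/4$. As $p_i\le9t_i/\sum_jt_j$, we get $\sum p_i^2\le729/M$ there. ∎

**Lemma A.3.** *Consider a method valid on two ensembles, indexed by $\delta\in\{0,\delta_1\}$. Suppose that in each, $(\widehat q,Y_M)$ is within total variation $\epsilon$ of $(\widetilde q(\mathcal V),Y_M)$ in an ideal experiment, for one fixed function $\widetilde q$ with values in $[0,1]$. Suppose the ideal experiments satisfy:*

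1. *The likelihood ratio $\Lambda$ of the view $\mathcal V$, under $\delta_1$ against $0$, has $\mathbb E_0\Lambda^2\le e$.*
2. *Under $\delta_1$, $Y_M$ has density at most 4 given $\mathcal V$, and $\mathbb P\{Y_M>1-\alpha\}\ge\alpha+\alpha\kappa\delta_1-\epsilon$.*

*Then $\operatorname{err}\ge\alpha\kappa\delta_1/7-2\sqrt\epsilon$ on the ensemble $\delta=0$.*

*Proof.* We may assume $\epsilon\le1$. Put $W=(\widetilde q-(1-\alpha))_+$. Validity and condition 2 give

$$\alpha+\epsilon\ \ge\ \mathbb P_{\delta_1}\{Y_M>\widetilde q\}\ \ge\ \alpha+\alpha\kappa\delta_1-\epsilon-4\,\mathbb E_{\delta_1}W .$$

By Cauchy–Schwarz, $\mathbb E_{\delta_1}W=\mathbb E_0[\Lambda W]\le\sqrt e\,(\operatorname{err}^2+\epsilon)^{1/2}$. Rearrange, using $4\sqrt e<7$. ∎

### A.2. Proof of Theorem 3.1

Let $\delta\in\{0,\delta_1\}$ with $\delta_1=m^{-1/2}$. The theorem's ensemble is $\delta=0$. The setup has three parts.

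(a) Draw independent uniform signs $\theta(u)$. Given $\theta$, draw independent signs $h(u,v)$ with mean $\delta\theta(u)v$.

(b) For every set $S'$ of $n$ inputs, draw an independent uniform sign table $\xi_{S'}$ and a pair table $T_{S'}$. If $D_1'$ consists of $n$ distinct inputs forming $S'$, with any labels, let $\pi(\cdot\mid D_1')$ be the tilt by $\xi_{S'}$. Otherwise let it be uniform.

(c) Say that $(D_1',D_2')$ *passes* if its batches have sizes $n$ and $m$, its inputs are distinct, $T_{S'}$ accepts all its points, and

$$\sum_{(u,v)\in D_2'}v\,\xi_{S'}(u)\ge\kappa m/2 .$$

On a passing history, $g$ is the tilt by the table that equals $0$ at the sites of $S'$ and $\theta$ elsewhere. On other histories, $g$ is uniform.

Each realization of the tables gives a regular agent and a label law. Let $S$ be the true first-round input set, and put $e_0=e^{-\kappa^2m/64}$.

*Step 1: Upper bounds.* Take $\delta=0$. Training labels are accepted automatically. For each candidate bin, the exact and last-batch weights are therefore functions of the inputs, $\xi$, $\theta$ and the pairs $T_{S'}(X_M)$. These are independent of the training labels, which are i.i.d. uniform.

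Lemma A.2 applies with $\mathcal G$ generated by the inputs and $\xi_S$. With Lemma A.1, this gives (i). The last-batch weights are proportional to values of $g/\pi\in[1/3,3]$, so each is at most $9/(m+1)$. Lemma A.1 gives the first claim of (iii).

For Monte Carlo conformal, condition on the data and the agent, and fix a bin. Let $L_k$ be the likelihood of the $k$th order, with $k=0$ the identity. Let $s_k$ be the label placed last, with $s_k=\infty$ for the test point. The Monte Carlo p-value minus $\mathsf p(y)$ equals

$$\frac{\sum_{k=0}^KL_k\big(\mathbf 1\{s_k\ge y\}-\mathsf p(y)\big)}{\sum_{k=0}^KL_k}.$$

The terms with $k\ge1$ are i.i.d. and centered. By (5), the supremum of the numerator has $L^2$ norm at most $6\sqrt K\max L$. The denominator is at least $K\min L$, and $\max L/\min L\le3^{m+1}$. So $\Delta$ in Lemma A.1 grows by $O(n^{-1/2})$ in $L^2$, which completes (iii).

*Step 2: The method finds no other passing first batch.* Take either value of $\delta$. Run the method against a *restricted oracle*, which returns the uniform density for every $g$-query with $S'\ne S$ and is truthful otherwise. The queries and output $\widetilde q$ of this run are functions of

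$$\mathcal V=\big(\text{the method's coins},\ D_1,\ D_2,\ X_M,\ (\xi_{S'})_{S'},\ T_S,\ \theta\text{ off the sites of }S\big).$$

The real run agrees with it unless one of its queries passes with $S'\ne S$. Put $k_0=\kappa m/12$.

If a query has more than $k_0$ new inputs, then by (4) it passes with conditional probability at most $(2/3)^{k_0}\le e_0$.

Now suppose a passing query has at most $k_0$ new inputs. Then at most $m+k_0$ training inputs lie outside $S'$. At least $m/2+\kappa m/4-k_0$ of them satisfy $v\xi_{S'}(u)=1$. Call $S'$ *lucky* if both statements hold.

When $S'\ne S$ first appears in a query of either kind, $\xi_{S'}$ is independent of the data and all earlier answers. Being lucky then requires a fair binomial count with at most $2m$ trials to exceed its mean by at least $\kappa m/4-3k_0/2=\kappa m/8$. By Hoeffding's inequality, this has probability at most $e_0$.

The two runs thus differ with probability at most $2Qe_0$.

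*Step 3: The view contains only $m$ informative points.* For a first-round site $u$, the sign $\theta(u)$ affects $\mathcal V$ only through one observed value of $h$. Averaging over $\theta(u)$ makes that value uniform. The inputs, the pair table and the revealed part of $\theta$ have the same joint law for both values of $\delta$. Hence

$$\Lambda=\prod_{(u,v)\in D_2}\big(1+\delta_1\theta(u)v\,h(u,v)\big),\qquad\mathbb E_0\Lambda^2=(1+\delta_1^2)^m\le e. \tag{6}$$

Given $\mathcal V$, the test bin is uniform on a pair and $\omega(X_M)$ is uniform. So $Y_M$ has conditional density at most 4.

By Hoeffding's inequality, the true history passes with probability at least $1-e^{-\kappa^2m/8}$. When it does, $\theta(u)v$ has mean $\kappa$ at the test input. Since $\alpha\le1/2$,

$$\mathbb P_{\delta_1}\{Y_M>1-\alpha\}=\alpha\big(1+\kappa\delta_1\mathbb P\{\text{pass}\}\big)\ge\alpha+\alpha\kappa\delta_1-e_0 .$$

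Apply Lemma A.3 with $\epsilon=(2Q+1)e_0$, which also pays for conditioning on distinct sites. This gives (3). ∎

### A.3. Proof of Theorem 3.3

Put

$$\nu=n^{1/3},\qquad a=\kappa^2/200,\qquad J=\lceil e^{a\nu}\rceil,\qquad\delta_1=a/(400\nu),$$

and suppose $Q\le e^{a\nu/32}$. Call a quantity *negligible* if it is $e^{-\Omega(\nu)}$. Again $\delta\in\{0,\delta_1\}$, and the theorem's ensemble is $\delta=0$.

(a) Draw independent uniform signs $h(x)$, and put $H(u)=h(u,1)-h(u,-1)$. For each $j\in[J]$, draw a uniform sign table $\xi_j$, a pair table $T_j$, and signs $\theta_j(u)$ with mean $\delta H(u)$. These draws are independent given $f$.

(b) A binned dataset $D'$ is *nearly true* if it has $n$ points with distinct inputs and at most one of its bins differs from $\beta$. For each such $D'$, independently draw an index $j(D')$ with probabilities proportional to

$$r_j(D')=\prod_{(u,v)\in D'}\big(1+\delta\theta_j(u)H(u)\big)^{-1}.$$

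Let $\pi(\cdot\mid D')$ be the tilt by $\xi_{j(D')}$. For every other binned dataset, use the tilt by its own independent uniform sign table.

(c) A dataset $U$ *unlocks* $j$ if it has at least $n+m-1$ points, its inputs are distinct, $T_j$ accepts all its points, and $\sum_{(u,v)\in U}v\xi_j(u)\ge\kappa m/2$. Let $g(\cdot\mid U)$ be the tilt by $\theta_j$ for the least unlocked $j$, and uniform if there is none.

These agents are symmetric. Write $j^*=j(D_1)$ and $r_j=r_j(D_1)$. Given $f$ and $D_1$, the $r_j$ are i.i.d. with

$$\mathbb Er_j=1,\qquad\mathbb Er_j^2\le(1-4\delta^2)^{-n}\le e^{6n\delta^2}\le J^{1/4}. \tag{7}$$

*Step 1: Upper bounds.* At $\delta=0$, the indices $j(D')$ are uniform and the $\theta_j$ are independent of $f$. For any candidate bin, every $n$-point subset of the $M$ points is nearly true. Training labels are always accepted. Hence the joint law of the inputs and weights does not depend on the training labels.

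Lemma A.2 applies with $\mathcal G$ generated by the inputs, $j^*$ and all the $\xi_j$. Lemma A.1 then gives (i), as in A.2.

*Step 2: The pooled data identify $j^*$.* Over the training inputs, $\sum v\xi_j(u)$ is a sum of $n+m\le2n$ independent signs. Its mean is $\kappa m$ for $j=j^*$ and zero otherwise. By Hoeffding's inequality,

$$\sum v\xi_{j^*}(u)\ge\tfrac34\kappa m\qquad\text{and}\qquad\sum v\xi_j(u)\le\tfrac14\kappa m\quad\text{for all }j\ne j^* \tag{8}$$

hold except with probability $Je^{-\kappa^2\nu/64}$, which is negligible.

On this event, for large $n$, the index $j^*$ is the only one unlocked, even after deleting any one point. This proves (iii). At negligible cost in total variation, we now always draw $X_M$ from the tilt by $\theta_{j^*}$.

*Step 3: Simulating the oracle.* The *simulated oracle* answers $g$-queries as though $j^*$ were the only index. It answers the $\pi$-query on the true binned $D_1$ truthfully. For every other binned $D'$ it uses an independent uniform sign table $\xi'_{D'}$. The simulated run is a function of

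$$\mathcal V=\big(\text{the method's coins},\ D_1,\ D_2,\ X_M,\ \xi_{j^*},\ \theta_{j^*},\ T_{j^*},\ \xi'\big).$$

To couple it with the real run, generate the tables $\xi_j$, $j\neq j^*$, only as needed. When a nearly true $D'\ne D_1$ is first queried and $j(D')$ is an unused index other than $j^*$, set $\xi_{j(D')}=\xi'_{D'}$. Fill in the remaining tables independently. Each assignment uses a table not examined before, so the joint law is correct.

On the event (8), the two runs agree unless one of three events occurs in the simulated run.

1. *A $g$-query unlocks some $j\ne j^*$.* A query with $k$ new inputs that unlocks an index omits at most $k+1$ training inputs. By (8), its sum is at most $\kappa m/4+2k+1$, so $k\ge\kappa m/8-1/2$. By (4), the probability is at most $QJ(2/3)^{\kappa m/8-1/2}$.

2. *A $\pi$-query with more than $m$ new inputs is nearly true.* This needs at least $m-1$ correct guesses among $m$ specified bins. The probability is at most $2Qm2^{-m}$.

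3. *An index repeats among $j^*$ and the nearly true $\pi$-queries $D'\ne D_1$ with at most $m$ new inputs.* By (7) and the inequalities of Chebyshev and Markov, $\sum_jr_j\ge J/2$ and $\sum_jr_j^2\le J^{3/2}$ except with negligible probability. Then every selection probability for $D_1$ is at most $2J^{-1/4}$.

   For each such query, $r_j(D')$ and $r_j$ differ in at most $4m$ factors, each in $[e^{-3\delta},e^{3\delta}]$. Its selection probabilities are therefore at most $2J^{-1/4}e^{24m\delta}\le2e^{-a\nu/8}$. Given $\mathcal V,f,\theta$ and $j^*$, the indices of distinct queries are independent with these probabilities. A repeat has probability at most $2(Q+1)^2e^{-a\nu/8}$.

All three probabilities are negligible, since $m\ge\nu^2$.

*Step 4: Selection erases the evidence in the first batch.* Reweight the experiment by $\bar r=J^{-1}\sum_jr_j$. By (7), this changes its law by $\frac12\mathbb E|\bar r-1|\le J^{-3/8}$ in total variation.

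Given $f$ and $D_1$, the reweighted probability of $(j^*,\theta)$ is $\mathbb P(\theta\mid f)\,r_{j^*}/J$. The factor $r_{j^*}$ cancels the bias of $\theta_{j^*}$ at first-round sites. Those signs become uniform and independent of $f$. At every other site, $\theta_{j^*}(u)$ is uniform and

$$\mathbb E[h(u,v)\mid\theta_{j^*}(u)]=\delta\theta_{j^*}(u)v .$$

The likelihood ratio of $\mathcal V$ is therefore (6) with $\theta=\theta_{j^*}$, and $m\delta_1^2\le1$. As before, $Y_M$ has conditional density at most 4, and now $\mathbb P_{\delta_1}\{Y_M>1-\alpha\}=\alpha+\alpha\kappa\delta_1$.

Lemma A.3 applies with negligible $\epsilon$. It gives $\operatorname{err}\ge\alpha\kappa\delta_1/8$ for large $n$, which proves (ii). ∎

### A.4. Proof of Theorem 4.1

We use two results of Sahai & Vadhan (2003). Given two Boolean circuits, *Statistical Difference* asks whether their output laws on uniform inputs have total variation distance at most $1/3$ (*close*) or at least $2/3$ (*far*). This problem is SZK-complete. Moreover, in time polynomial in $k$ and the instance length, any instance can be transformed so that the two thresholds become $2^{-k}$ and $1-2^{-k}$.

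Take an instance of length $n$ and transform it with $k=n$. Call the resulting circuits $\Gamma_0,\Gamma_1$, padded to have $\rho$ input bits each, and call their output laws $\mu_0,\mu_1$. Put $\tau=2^{-n}$, and let $N$ be the least power of two that is at least $n^3$.

Fix a power of two $B>4/\alpha$. Let $G$ be uniform on $\{1,\dots,\ell\}$. Let $F$ give label $0$ with probability $1-1/B$, and a draw from $G$ otherwise. The agent acts as follows.

(a) *Round one.* Draw $n$ uniform *library* inputs from $[N]$, forming a set $S$. For each $i\le N\rho$, draw a fair bit $r_i$ and query the input $(\mathrm{coin},i,r_i)$.

(b) *Round two.* Split $r$ into blocks $r^{(x)}$ of length $\rho$, for $x\in[N]$. For each $x$ in order, query $(\mathrm{probe},x,c_x)$, where $c_x=\Gamma_{\mathbf 1\{x\in S\}}(r^{(x)})$. Then query $(\mathrm{coin},i,1-r_i)$ for each $i$ in order.

(c) *Test.* Let $A$ be the set of $x$ whose probe has a nonzero label. Draw a library input uniformly from $A$, or from $[N]$ if $A$ is empty.

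Each policy depends only on the multiset of earlier points. On histories without the required form, let it be uniform on the library. Circuits for all policy probabilities can be built in polynomial time.

Let $P_0$ be the label law that gives every input an independent label from $F$. All $o(1)$ terms below are uniform over instances of length $n$.

*Step 1: On close instances, the exact set is $\{0\}$.* Work under $P_0$. With probability $1-o(1)$, the set $A$ is nonempty and the $n+1$ library inputs, including the test input, are distinct.

Under either $\mu_0$ or $\mu_1$, the set $\{c:\mu_0(c)/\mu_1(c)\notin[1/2,2]\}$ has probability at most $3\tau$. So with probability $1-o(1)$, all $N$ ratios $\mu_0(c_x)/\mu_1(c_x)$ lie in $[1/2,2]$.

An order with positive likelihood ends with a library point $x_i\in A$. It also chooses which member of each coin pair comes first, and these choices range over all bit strings. Summing over them gives

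$$p_i\ \propto\ \mathbf 1\{x_i\in A\}\prod_x\mu_{\mathbf 1\{x\in S_{-i}\}}(c_x)\ \propto\ \mathbf 1\{x_i\in A\}\,\frac{\mu_0(c_{x_i})}{\mu_1(c_{x_i})},$$

where $S_{-i}$ contains the other $n$ library inputs. The weights do not depend on $y$, and the nonzero ones are within a factor 4 of each other.

Let $n_1$ count the training library points in $A$, and let $n_2$ count those among them with nonzero labels. Then $n_1/n\to1/B$ and $n_2/n\to1/B^2$ in probability. For all $y\ge1$,

$$\mathsf p(y)\le4\,\frac{n_2+1}{n_1+1}\ \longrightarrow\ \frac4B<\alpha .$$

Since $\mathsf p(0)=1$, we obtain $\mathbb P\{\widehat C^{\rm ex}=\{0\}\}\to1$.

*Step 2: On far instances, coverage forces large sets.* Draw $V\subset[N]$ by including each element independently with probability $1/B$. Define a label law $P_V$ by three rules:

- A library input $x$ has label law $G$ if $x\in V$, and label $0$ otherwise.
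- A coin input has label law $F$.
- The input $(\mathrm{probe},x,c)$ has label law $F$ if $\mu_1(c)>\mu_0(c)$. Otherwise it has the label law of the library input $x$.

Each rule depends only on the current input, so the coverage guarantee applies to every $P_V$.

Because the instance is far, $\mathbf 1\{\mu_1(c_x)>\mu_0(c_x)\}=\mathbf 1\{x\in S\}$ for all $x$, except with probability $N\tau$. Condition on first-round inputs for which this holds and the library inputs are distinct.

Each indicator $\mathbf 1\{x\in V\}$ then affects exactly one training label: the library label if $x\in S$, and the probe label otherwise. After averaging over $V$, all training labels are i.i.d. from $F$. So the method's input, including the test input, has the same conditional law as under $P_0$.

With probability $1-o(1)$, the test input lies in $A\setminus S$. It then belongs to $V$, and its label is a fresh draw from $G$. Coverage therefore implies

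$$\gamma\ \le\ \mathbb E_{P_0}G(\widehat C)+o(1)\ =\ \frac{\mathbb E_{P_0}|\widehat C\setminus\{0\}|}{\ell}+o(1). \tag{9}$$

*Step 3: Reduction.* Suppose $\mathbb E_{P_0}|\widehat C\setminus\{0\}|<(\gamma-\varepsilon)\ell$ on all sufficiently long close instances.

The experiment under $P_0$ can be simulated in polynomial time, up to exponentially small error. Averaging $|\widehat C\setminus\{0\}|/\ell$ over $O(\varepsilon^{-2})$ simulations then distinguishes close from far instances, by (9). This puts Statistical Difference in BPP, contrary to the assumption.

Hence there are arbitrarily long close instances with $\mathbb E_{P_0}|\widehat C\setminus\{0\}|\ge(\gamma-\varepsilon)\ell$. Step 1 applies to these instances, which completes the proof. ∎
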